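\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\numberwithin{equation}{section}

\title{A short proof of practical stability on invariant sets for EDMD-based MPC under cost controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal L}
\newcommand{\calU}{\mathcal U}
\newcommand{\calB}{\mathcal B}
\newcommand{\bX}{\mathbb X}
\newcommand{\bU}{\mathbb U}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\noindent\textbf{Abstract}: Extended dynamic mode decomposition (EDMD) supplies prediction models for model predictive control (MPC) from data.
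We give a short, self-contained proof of the theorem of Bold, Gr\"une, Schaller, and Worthmann on practical asymptotic stability of the resulting closed loop.
As in their work, we assume an invariant dictionary, an operator error bound, cost controllability, a positive performance index~$\alpha_N$, and a margin to the state constraints.
A single scalar recursion replaces the linear program behind~$\alpha_N$.
No proportional error bound, continuity of the value function, or perturbation theorem is needed.
We make two tacit conditions explicit: cost controllability has to hold along the predictions, and the set of initial states has to be forward invariant, which we prove for sub-level sets within the region covered by the assumptions.
Examples show that neither condition can be dropped.

\section{Introduction}

\noindent
Model predictive control (MPC; \cite{GrunPann17}) computes a feedback by minimizing a cost over $N$ predicted steps and implementing the first control value.
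Without terminal conditions, stability is usually derived from cost controllability, i.e., from a bound on the optimal cost in terms of the initial stage cost.
The constants in this bound determine a performance index~$\alpha_N$, whose positivity guarantees stability if the model is exact.
This index was introduced by means of a linear program in~\cite{Grun09} and computed in closed form in~\cite{GrunPann10,Wort11}; see~\cite{ReblAllg12} for continuous time.

If no model is at hand, one may be learned by extended dynamic mode decomposition (EDMD; \cite{WillKevr15}), whose bi-linear variant~\cite{WillHema16} comes with finite-data error bounds~\cite{NuskPeit23}.
The main result of Bold, Gr\"une, Schaller, and Worthmann~\cite[Theorem~10]{BoldGrun25} states that MPC with such a surrogate practically stabilizes the original system if $\alpha_N>0$.
Its proof derives an error bound proportional to state and control and uses it to transfer cost controllability to the surrogate.
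It then invokes the formula for~$\alpha_N$, shows that the value function is Lipschitz continuous, and applies the perturbation result~\cite[Theorem~11.10]{GrunPann17}.

Later work has extended the result, e.g., to kernel EDMD~\cite{BoldScha25} and to input-output models~\cite{BoldSchi26}.
Closest to the present note are~\cite{SchiWort25} and~\cite{MoldWort26}, which obtain asymptotic and exponential stability, respectively, from proportional error bounds in the absence of state constraints.
The proof in~\cite{SchiWort25} retains the transfer of cost controllability, the citation of the formula for~$\alpha_N$, and a continuity estimate for the value function.
In~\cite{MoldWort26}, cost controllability with a constant~$B$ is assumed for the surrogate, and continuity of the value function is the main tool.
The resulting bounds are uniform in~$N$, which ours are not, but require $B^2e^{-N/B}<1$.
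For $B=5/2$, this means $N\geq5$, although $\alpha_3>0$.

This note contributes a direct proof, with state constraints and under the original horizon condition.
It has two ingredients.
The first is a scalar recursion showing that one additional prediction step increases the cost at most by the factor $1/(1-\rho)$, up to an error of the order of the model error.
Here, $\rho=\prod_{i=2}^N(1-1/B_i)$ is formed from the controllability constants~$B_i$, and $\alpha_N>0$ simply means $\rho<1/B_N$.
Second, this estimate holds along any trajectory, optimal or not.
It can therefore be applied at the state that the plant actually reaches, so that values at neighboring states never have to be compared.
Apart from this, we only need that trajectories of nearby Lipschitz systems stay close for $N$ steps.
No external result is used.

Several of the underlying ideas are known.
The candidate controls in our recursion are those of~\cite{Grun09}, and the inequalities they provide are constraints of the linear program solved in~\cite{GrunPann10}.
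Geometric estimates for the remaining cost and comparisons of consecutive horizons appear, with other constants, in~\cite{TunaMess06,GrunRant08}.
Reusing the shifted control at a perturbed state is standard in robust MPC with terminal conditions, see~\cite{LimoAlam02} and, for Koopman models, \cite{WortStra24}.
Our contribution is the form of the recursion, which yields exactly~$\alpha_N$ and absorbs the model error at the same time.

Two points in the wording of~\cite[Theorem~10]{BoldGrun25} need attention.
Its conclusion includes forward invariance of the set~$S$ of initial states, which does not follow from its assumptions.
Moreover, the conclusion is false if cost controllability is only required on~$S$.
With cost controllability on the (tightened) state constraint set, or merely near the optimal predictions, we prove practical asymptotic stability on~$S$ whenever $S$ is forward invariant, i.e., whenever the assertion can be true.
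We also prove it, including invariance, on every sub-level set of the value function contained in~$S$.
With cost controllability on~$S$ alone, we obtain it on all sufficiently small sub-level sets.

Section~\ref{sec:edmd} describes the surrogate.
Section~\ref{sec:problem} contains the MPC scheme, an elementary error bound, and the stability notion.
The main result is proved in Section~\ref{sec:PAS}.
Section~\ref{sec:examples} gives counterexamples for the two points just raised, and Section~\ref{sec:conclusions} concludes.

\medskip
\noindent\textbf{Notation}:
We write $[n:m]:=[n,m]\cap\mathbb Z$ and $\|x\|_Q^2:=x^\top Qx$, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm.
The closed ball of radius~$r$ around the origin is~$\calB_r$, and $X\ominus\calB_r:=\{x: x+\calB_r\subset X\}$.
A continuous function $\beta:\R_{\geq0}^2\to\R_{\geq0}$ is of class~$\mathcal{KL}$ if $\beta(\cdot,t)$ vanishes at zero and increases strictly, and $\beta(s,\cdot)$ decreases strictly to zero for $s>0$.

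\section{Koopman-based surrogate models}
\label{sec:edmd}

\noindent
We adopt the setting of~\cite{BoldGrun25}.
The plant is
\begin{equation}\label{eq:ode}
\dot x=g_0(x)+\sum\nolimits_{i=1}^{n_c}g_i(x)u_i
\end{equation}
with locally Lipschitz vector fields~$g_i$.
The constraint sets $\bX\subset\R^{n_x}$ and $\bU\subset\R^{n_c}$ are compact neighborhoods of the origin.
By $f(x,u)$ we denote the state reached from~$x$ when $u$ is held constant for one sampling period~$\Delta t$, and we suppose $f(0,0)=0$.

Let $\Psi=(\psi_1,\dots,\psi_M)^\top\in\mathcal C^1(\R^{n_x},\R^M)$ be a vector of observables that includes the coordinate functions, so that $P_x\Psi(x)=x$ for a coordinate projection~$P_x$.
The span~$\mathbb V$ of the observables is called the dictionary.

\begin{assumption}[Invariant dictionary]\label{ass:invariance}
If $\varphi\in\mathbb V$ and $u\in\bU$, then $\varphi(f(\cdot,u))\in\mathbb V$.
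\end{assumption}

Thus, the Koopman operator $\varphi\mapsto\varphi(f(\cdot,u))$ is represented on~$\mathbb V$ by a matrix~$K_u$ with $\Psi(f(x,u))=K_u\Psi(x)$, which is written as $e^{\Delta t\calL^u|_{\mathbb V}}$ in~\cite{BoldGrun25}.
Here, the generator~$\calL^u$ differentiates observables along~\eqref{eq:ode}.
For $v\in\{0,e_1,\dots,e_{n_c}\}$, where the $e_i$ are the unit vectors, EDMD fits a matrix~$\calL_d^v$ to the relation $\calL_d^v\Psi\approx\calL^v\Psi$ at $d$ data points by least squares.
With $\calL_d^u:=\calL_d^0+\sum_iu_i(\calL_d^{e_i}-\calL_d^0)$, the plant and its surrogate are
\begin{equation}\label{eq:models}
f(x,u)=P_xK_u\Psi(x)\qquad\text{and}\qquad f^\eps(x,u):=P_xe^{\Delta t\calL_d^u}\Psi(x).
\end{equation}
The superscript refers to the error bound
\begin{equation}\label{eq:operatorbound}
\big\|K_u-e^{\Delta t\calL_d^u}\big\|\leq\eps\qquad\forall\,u\in\bU,
\end{equation}
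which is a hypothesis of~\cite[Theorem~10]{BoldGrun25}.
Throughout, Assumption~\ref{ass:invariance} is in force, and a surrogate satisfying~\eqref{eq:operatorbound} is given for each $\eps\in(0,\eps_0]$.
How it was computed plays no role.

\section{Uniform error bound for EDMD-based MPC and problem formulation}
\label{sec:problem}

\noindent
For a control sequence~$u$, let $x_u(k;x)$ and $x_u^\eps(k;x)$ be the trajectories of $f$ and~$f^\eps$ starting at~$x$.
The surrogate is subject to the tightened constraint set $\bX_\eps:=\bX\ominus\calB_\eps$.

\begin{definition}
A sequence $u=(u_0,\dots,u_{N-1})\in\bU^N$ belongs to $\calU_N(x)$ if $x_u(k;x)\in\bX$ for all $k\in[1:N]$.
It belongs to $\calU_N^\eps(x)$ if $x^\eps_u(k;x)\in\bX_\eps$ for all $k\in[1:N]$.
\end{definition}

The stage cost is $\ell(x,u):=\|x\|_Q^2+\|u\|_R^2$, where $Q$ and $R$ are symmetric and positive definite.
We set $\ell^\star(x):=\min_{u\in\bU}\ell(x,u)=\|x\|_Q^2$ and
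\[
J_k(x,u):=\sum_{j=0}^{k-1}\ell(x_u(j;x),u_j),\qquad
J_k^\eps(x,u):=\sum_{j=0}^{k-1}\ell(x^\eps_u(j;x),u_j).
\]
The value function of the surrogate is $V_N^\eps(x):=\inf_{u\in\calU_N^\eps(x)}J_N^\eps(x,u)\geq\ell^\star(x)$.

\begin{algorithm}[EDMD-based MPC with horizon $N\geq2$]\label{alg:MPC}
For $n=0,1,\dots$:
\begin{enumerate}
\item[(1)] Obtain the current state $x=x(n)$ of the plant.
\item[(2)] Find a minimizer $u^\star$ of $J_N^\eps(x,\cdot)$ over $\calU_N^\eps(x)$.
\item[(3)] Feed $\mu_N^\eps(x):=u^\star_0$ to the plant.
\end{enumerate}
\end{algorithm}

\noindent The closed loop is therefore
\begin{equation}\label{eq:closedloop}
x(n+1)=f\big(x(n),\mu_N^\eps(x(n))\big).
\end{equation}

\subsection{Uniform error bound for sampled-data systems}

\noindent
Let $c_\Psi:=\max_{\bX}\|\Psi\|$, let $L_\Psi$ be a Lipschitz constant of~$\Psi$ on~$\bX$, and put $L:=(\eps_0+\sup_{u\in\bU}\|K_u\|)L_\Psi$.
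The supremum is finite by~\eqref{eq:operatorbound} and compactness of~$\bU$.
From \eqref{eq:models} and~\eqref{eq:operatorbound}, we read off
\begin{equation}\label{eq:onestep}
\|f(x,u)-f^\eps(x,u)\|\leq c_\Psi\eps,\qquad
\|f^\eps(x,u)-f^\eps(y,u)\|\leq L\|x-y\|
\end{equation}
for all $x,y\in\bX$ and $u\in\bU$.
These estimates propagate over the horizon.

\begin{lemma}\label{lem:compare}
There is $C>0$, independent of~$\eps$, with the following property.
Let $m\in[0:N]$ and $g\in\{f,f^\eps\}$.
For $k\in[0:m-1]$, let $u_k\in\bU$, $y_k,z_k\in\bX$, $y_{k+1}=f^\eps(y_k,u_k)$, and $z_{k+1}=g(z_k,u_k)$.
If $\|y_0-z_0\|\leq c_\Psi\eps$, then
\[
\|y_m-z_m\|\leq C\eps\qquad\text{and}\qquad
\sum_{k=0}^{m-1}\ell(y_k,u_k)\leq\sum_{k=0}^{m-1}\ell(z_k,u_k)+C\eps.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:onestep}, $\|y_{k+1}-z_{k+1}\|\leq L\|y_k-z_k\|+c_\Psi\eps$.
Hence, $\|y_k-z_k\|\leq c_\Psi\eps\sum_{j=0}^NL^j$ for $k\leq m$.
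On~$\bX$, the function $\ell(\cdot,u)$ has the Lipschitz constant $L_\ell:=2\|Q\|\max_{x\in\bX}\|x\|$.
So we may take $C:=c_\Psi(1+NL_\ell)\sum_{j=0}^NL^j$.
\end{proof}

\subsection{Problem statement}

\noindent
Our aim is the following property from~\cite[Definition~6]{BoldGrun25}.
Since $\bX$ is bounded, we omit the restriction on the norm of the initial state made there.
From now on, sets may depend on~$\eps$, whereas constants do not.

\begin{definition}[Practical asymptotic stability]\label{def:PAS}
Let $A\subset\bX_\eps$ with $\calU_N^\eps(x)\neq\emptyset$ for all $x\in A$.
We call the origin semi-globally practically asymptotically stable (PAS) on~$A$ if there is $\beta\in\mathcal{KL}$ such that, for every $r>0$ and all sufficiently small~$\eps$, every solution of~\eqref{eq:closedloop} with $x(0)\in A$ satisfies
\[
x(n)\in A\quad\text{and}\quad\|x(n)\|\leq\max\{\beta(\|x(0)\|,n),r\}\qquad\forall\,n\in\mathbb N_0.
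\]
\end{definition}

In particular, PAS on~$A$ requires that $A$ is \emph{forward invariant}, by which we mean invariant under~\eqref{eq:closedloop} for all sufficiently small~$\eps$.

\section{Practical asymptotic stability by a scalar recursion}
\label{sec:PAS}

\noindent
We begin with the controllability hypothesis of~\cite[Proposition~9 and Theorem~10]{BoldGrun25}, including its admissibility requirement.
Only the horizons $2,\dots,N$ are needed, and the constants need not be monotone.

\begin{definition}[Cost controllability]
The plant is cost controllable on $G\subset\bX_\eps$ with constants $B_2,\dots,B_N\geq1$ if, for all $\eps\in(0,\eps_0]$ and $x\in G$, some $\hat u(x)\in\calU_N(x)\cap\calU_N^\eps(x)$ satisfies
\begin{equation}\label{eq:cc}
J_k(x,\hat u(x))\leq B_k\ell^\star(x)\qquad\forall\,k\in[2:N].
\end{equation}
\end{definition}

We abbreviate $\delta:=C\eps$.
Lemma~\ref{lem:compare} with $g=f$ turns~\eqref{eq:cc} into
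\begin{equation}\label{eq:cc_eps}
J_k^\eps(x,\hat u(x))\leq B_k\ell^\star(x)+\delta\qquad\forall\,x\in G,\ k\in[2:N].
\end{equation}
In terms of $\rho:=\prod_{i=2}^N(1-1/B_i)\in[0,1)$, the index used in~\cite{BoldGrun25} is
\begin{equation}\label{eq:alpha}
\alpha_N:=1-\frac{(B_N-1)\prod_{i=2}^N(B_i-1)}{\prod_{i=2}^NB_i-\prod_{i=2}^N(B_i-1)}=\frac{1-\rho B_N}{1-\rho}.
\end{equation}
The key step bounds the optimal cost of $N$ steps by the cost of any $N-1$ steps in~$G$.

\begin{proposition}\label{prop:extend}
Let the plant be cost controllable on~$G$.
Let $y_1,\dots,y_{N-1}\in G$ and $u_1,\dots,u_{N-1}\in\bU$ satisfy $y_{k+1}=f^\eps(y_k,u_k)$ for $k\in[1:N-2]$.
Then
\[
(1-\rho)\big(V_N^\eps(y_1)-\delta\big)\leq\sum_{k=1}^{N-1}\ell(y_k,u_k).
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:cc_eps}, $V_N^\eps(y_1)$ is finite.
Define
\[
r_k:=V_N^\eps(y_1)-\delta-\sum_{j=1}^{k-1}\ell(y_j,u_j),\qquad k\in[1:N].
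\]
For $k\in[1:N-1]$, the values $u_1,\dots,u_{k-1}$ followed by the first $N-k+1$ values of $\hat u(y_k)$ form an element of $\calU_N^\eps(y_1)$.
Its cost is at least $V_N^\eps(y_1)$, so~\eqref{eq:cc_eps} gives
\[
r_k\leq B_{N-k+1}\,\ell(y_k,u_k)=B_{N-k+1}(r_k-r_{k+1}),
\]
that is, $r_{k+1}\leq(1-1/B_{N-k+1})\,r_k$.
The factors are nonnegative, whence $r_N\leq\rho r_1$.
Thus, $(1-\rho)r_1\leq r_1-r_N$, which is the claim.
\end{proof}

We can now prove the main result.
For $G=\bX_\eps$, we have $G\ominus\calB_\eta=\bX\ominus\calB_{\eps+\eta}$, so that~\eqref{eq:margin} below is exactly the margin condition of~\cite[Theorem~10]{BoldGrun25}.

\begin{theorem}[PAS of EDMD-based MPC]\label{thm:main}
Suppose that Assumption~\ref{ass:invariance} and the error bound~\eqref{eq:operatorbound} hold, and that the plant is cost controllable on $G\subset\bX_\eps$ with $\alpha_N\in(0,1)$.
Let a set~$S$ and $\eta>0$ be such that, for all $\eps\in(0,\eps_0]$ and $x\in S$, there is a minimizer $u^\star\in\calU_N^\eps(x)$ with
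\begin{equation}\label{eq:margin}
x^\eps_{u^\star}(k;x)\in G\ominus\calB_\eta\qquad\forall\,k\in[0:N-1],
\end{equation}
and let Algorithm~\ref{alg:MPC} use this minimizer.
Then the following statements hold with $\kappa:=1-\alpha_N/B_N\in(0,1)$ and a constant $C_1>0$.
\begin{enumerate}
\item[(a)] Let $\eps\leq\min\{\eps_0,\eta/C\}$ and $x(0)\in S$.
Up to and including the first time, if any, at which it leaves~$S$, the closed loop~\eqref{eq:closedloop} satisfies $x(n)\in\bX_\eps$ and
\begin{equation}\label{eq:decay}
\|x(n)\|_Q^2\leq V_N^\eps(x(n))\leq B_N\kappa^n\|x(0)\|_Q^2+C_1\eps.
\end{equation}
\item[(b)] The origin is PAS on every forward invariant set $A\subset S$.
In particular, it is PAS on~$S$ if and only if $S$ is forward invariant.
\item[(c)] If $c>0$ and $A_c:=\{x\in\bX_\eps:V_N^\eps(x)\leq c\}\subset S$, then $A_c$ is forward invariant, and so the origin is PAS on~$A_c$.
\end{enumerate}
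\end{theorem}
\begin{proof}
Let $\delta=C\eps\leq\eta$ and write $V:=V_N^\eps$.
Fix $x\in S$ with its minimizer~$u^\star$ and predictions $z_k:=x^\eps_{u^\star}(k;x)$.
Since $x=z_0\in G$, Inequality~\eqref{eq:cc_eps} gives
\begin{equation}\label{eq:upper}
V(x)-\delta\leq B_N\ell^\star(x).
\end{equation}
We restart the prediction at the true successor, setting
\[
y_1:=x^+:=f(x,u_0^\star),\qquad y_{k+1}:=f^\eps(y_k,u_k^\star).
\]
Then $\|y_1-z_1\|\leq c_\Psi\eps$ by~\eqref{eq:onestep}.
If $k\in[1:N-1]$ and $y_1,\dots,y_{k-1}\in G$, Lemma~\ref{lem:compare} with $g=f^\eps$ yields $\|y_k-z_k\|\leq\eta$, and so $y_k\in G$ by~\eqref{eq:margin}.
By induction, $y_1,\dots,y_{N-1}\in G\subset\bX_\eps$.
Proposition~\ref{prop:extend}, Lemma~\ref{lem:compare}, and~\eqref{eq:upper}, in this order, now give
\begin{equation}\label{eq:chain}
\begin{split}
(1-\rho)\big(V(x^+)-\delta\big)\leq\sum_{k=1}^{N-1}\ell(y_k,u_k^\star)
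&\leq V(x)-\ell^\star(x)+\delta\\
&\leq\Big(1-\frac1{B_N}\Big)\big(V(x)-\delta\big)+2\delta.
\end{split}
\end{equation}
By~\eqref{eq:alpha}, we have $\rho<1/B_N$ and $(1-1/B_N)/(1-\rho)=\kappa$.
Hence, with $C_1:=C+2C/(1/B_N-\rho)$, Inequality~\eqref{eq:chain} can be rewritten as
\begin{equation}\label{eq:contraction}
V(x^+)-C_1\eps\leq\kappa\big(V(x)-C_1\eps\big).
\end{equation}

Iterating~\eqref{eq:contraction} and using~\eqref{eq:upper} at $x(0)$ proves~(a).
Let $\underline\lambda$ and $\bar\lambda$ be the smallest and the largest eigenvalue of~$Q$.
Then \eqref{eq:decay} implies the estimate in Definition~\ref{def:PAS} with $\beta(s,t):=(2B_N\kappa^t\bar\lambda/\underline\lambda)^{1/2}s$ as soon as $2C_1\eps\leq\underline\lambda r^2$, which proves~(b).
Finally, if $C_1\eps\leq c$ and $V(x)\leq c$, then \eqref{eq:contraction} gives $V(x^+)\leq c$, which proves~(c).
\end{proof}

This completes the argument.
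The rest of the section relates Theorem~\ref{thm:main} to other versions of the result.
First, suppose that cost controllability is only known on some neighborhood of the origin, such as the set called~$S$ in~\cite{BoldGrun25}.
Then a local statement holds without any assumption on margins or forward invariance.

\begin{corollary}\label{cor:local}
Suppose that Assumption~\ref{ass:invariance} and~\eqref{eq:operatorbound} hold, and that the plant is cost controllable with $\alpha_N\in(0,1)$ on a set $G\subset\bX_{\eps_0}$ independent of~$\eps$.
Let $c>0$ be such that $E:=\{x:\|x\|_Q^2\leq c\}$ lies in the interior of~$G$.
Then the origin is PAS on~$A_c$, and $A_c\supset\{x:2B_N\|x\|_Q^2\leq c\}$ for small~$\eps$.
\end{corollary}
\begin{proof}
As $E$ is compact, $E\subset G\ominus\calB_\eta$ for some $\eta>0$.
For $x\in A_c$, a minimizer exists by continuity and compactness.
Its cost is at most~$c$, so its predictions for $k\in[0:N-1]$ lie in~$E$.
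Thus, Theorem~\ref{thm:main}(c) applies with $S=A_c$.
The inclusion follows from~\eqref{eq:cc_eps} once $\delta\leq c/2$.
\end{proof}

\begin{remark}[The conditions used in the original proof]
The proof in~\cite{BoldGrun25} works with the following conditions for each $x\in S$.
The predictions $z_0,\dots,z_{N-1}$ of the minimizer chosen by the algorithm lie in~$G$, the point $z_1$ lies in~$S$, and some minimizer at~$x$ keeps its predictions in $\bX\ominus\calB_{\eps+\eta}$ up to and including $k=N$.
Theorem~\ref{thm:main} also holds with these conditions in place of~\eqref{eq:margin}.
Indeed, Proposition~\ref{prop:extend} gives $(1-\rho)(V(z_1)-\delta)\leq V(x)-\ell^\star(x)$.
Take a minimizer at~$z_1$ that has the margin.
By Lemma~\ref{lem:compare} and the same induction as above, it is admissible at $x^+\in\bX_\eps$, and $V(x^+)\leq V(z_1)+\delta$.
Hence, $(1-\rho)(V(x^+)-\delta)\leq V(x)-\ell^\star(x)+\delta$ as in~\eqref{eq:chain}, and the proof continues unchanged.
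\end{remark}

\begin{remark}[Proportional errors]
Suppose, in addition to the assumptions of Theorem~\ref{thm:main}, that $\|f(x,u)-f^\eps(x,u)\|\leq c'\eps\sqrt{\ell(x,u)}$ on $\bX\times\bU$.
Then the offset disappears, as in~\cite{SchiWort25,MoldWort26}, by the same proof.
In Lemma~\ref{lem:compare}, let $\ell(z_k,u_k)\leq s^2$ for $k<m$ and $\|y_0-z_0\|\leq c'\eps s$.
Its recursion gives $d_k:=\|y_k-z_k\|\leq c'\eps s\sum_{j=0}^NL^j$.
The costs thus differ by at most $\sum_{k<m}\|Q\|d_k(2\|z_k\|+d_k)\leq C'\eps s^2$ for a constant~$C'$.
To derive \eqref{eq:upper} and~\eqref{eq:chain}, we compared costs along $u^\star$, $\hat u(x)$, and $\hat u(y_k)$.
There we may take $s^2=V(x)$, $s^2=B_NV(x)$, and $s^2=B_N\ell^\star(y_k)\leq B_N(1+C'\eps_0)V(x)$, respectively.
So both inequalities hold with $\delta=C''\eps V(x)$ for a constant~$C''$, which gives
\[
(1-C''\eps)V(x)\leq B_N\|x\|_Q^2,\qquad V(x^+)\leq\Big(\kappa+\frac{3C''\eps}{1-\rho}\Big)V(x).
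\]
For small~$\eps$, the origin is therefore exponentially stable on the sets in (b) and~(c).
\end{remark}

\section{Examples}
\label{sec:examples}

\noindent
We now show that the two conditions we made explicit cannot be dropped.
Both examples use $\dot x=x+u$ and $\Delta t=\ln2$, so that $f(x,u)=2x+u$.
The dictionary spanned by $\Psi(x)=(1,x)^\top$ is invariant, and EDMD is exact for two distinct data points.

\medskip\noindent
\textbf{Forward invariance of $S$ is not automatic.}
Let $\bX=[-4,4]$, $\bU=[-8,8]$, $\ell(x,u)=x^2+u^2/8$, $N=2$, $\eps_0=\eta=1/2$, and $S=(-2/3,2/3)\cup\{3\}$.
The surrogate $f^\eps(x,u)=2x+bu$ satisfies~\eqref{eq:operatorbound} for $b\in[1,1+\eps/8]$ and is exact for $b=1$.
The control $\hat u(x)=(-2x,0,0,\dots)$ shows cost controllability on all of~$\bX_\eps$ with $B_k=3/2$ for every~$k$, so $\alpha_2=3/4$.
On~$S$, the minimizer is $u^\star=(-16bx/(1+8b^2),0)$.
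It predicts the successor $2x/(1+8b^2)$, so~\eqref{eq:margin} holds with $G=\bX_\eps$.
However, the plant moves from~$3$ to $6-48b/(1+8b^2)\in[2/3,2)$, which is not in~$S$.
For $b>1$, this happens although $S$ is invariant under the closed loop of the surrogate.

\medskip\noindent
\textbf{Cost controllability on $S$ alone is not sufficient.}
Let $f^\eps=f$, $\ell(x,u)=x^2+u^2/200$, $N=3$, $\eps_0=\eta=1/16$, and
\begin{gather*}
\bX=\{0,1,2,10,12\}+[-\tfrac14,\tfrac14],\qquad
\bU=[-\tfrac14,\tfrac14]\cup\{-24,-19,-10,-8\},\\
S=[-\tfrac18,\tfrac18]\cup\{10\}.
\end{gather*}
For $|x|\leq1/8$, the control $(-2x,0,\dots)$ costs $1.02\,x^2$.
For $x=10$, the control $(-8,-24,0,\dots)$ produces the states $10,12,0,\dots$ and costs $247.2$.
Hence, the plant is cost controllable on~$S$ with $B_k=5/2$ for every~$k$, and $\alpha_3=5/32$.

For $|x|\leq1/8$, the optimal predictions satisfy $z_1^2+z_2^2\leq0.02\,x^2$ and thus remain in~$S$.
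Now let $x=10$.
Its successors in~$\bX$ are $1$, $10$, and~$12$.
The successors of~$1$ in~$\bX$ lie in $[7/4,9/4]$, and these points have no successor in~$\bX$.
An admissible sequence of length three therefore has $z_1\in\{10,12\}$.
If $z_1=12$, its cost is at least~$244$.
If $z_1=10$ and $z_2\neq1$, its cost is at least~$300$.
So the minimizer is $(-10,-19,0)$, with predictions $10,10,1,2$ and cost $203.305$.
Consequently, $S$ is forward invariant, and the optimal predictions $z_0,z_1,z_2$ from~$S$ lie in $\bX\ominus\calB_{\eps+\eta}$.
Yet the closed loop starting at~$10$ stays there forever, for every~$\eps$.

\section{Conclusions}
\label{sec:conclusions}

\noindent
Under cost controllability near the predictions and a margin to the constraints, practical asymptotic stability of EDMD-based MPC on forward invariant sets reduces to the chain of inequalities~\eqref{eq:chain}.
Removing the first stage multiplies the cost by at most $1-1/B_N$, restoring the horizon multiplies it by at most $1/(1-\rho)$, and the model error adds a term of order~$\eps$.
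The product of the two factors is less than one precisely if $\alpha_N>0$.
Since the Koopman structure enters Theorem~\ref{thm:main} only through~\eqref{eq:onestep}, its proof applies to every family of surrogates satisfying these two estimates.

\end{document}
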